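# The exact range of power-type relative errors for the proximal point–Bregman projection method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid projection method for finding zeroes of maximal monotone operators solves each Bregman proximal subproblem inexactly and then projects onto a hyperplane. We consider tests that bound the error by a multiple of the $a$-th power of the residual times the $b$-th power of the step, where $a,b\ge0$. Let $B$ be a reflexive Banach space of dimension at least two. We ask whether some totally convex regularizer and some positive tolerance guarantee, for every operator with zeroes, bounded iterates whose weak accumulation points are zeroes. We prove that this happens if and only if $B$ and $B^*$ have equivalent norms with moduli of convexity of power types $q$ and $q_*$ such that $a/q_*+(b+1)/q\ge1$. Otherwise, for every such regularizer and a generic starting point, the method can stand still on a convex quadratic problem. In particular, the original test of Solodov and Svaiter can be retained exactly in the spaces isomorphic to a Hilbert space. The main tool is a new geometric theorem: a single mixed monotonicity inequality for the derivative of a nondegenerate convex function forces both a convex and a smooth renorming, with no loss in the exponents.

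**Keywords:** proximal point method, relative error, Bregman projection, maximal monotone operator, uniform convexity, martingale.

## 1 Introduction

Let $B$ be a reflexive Banach space and $T:B\to\mathcal P(B^*)$ a maximal monotone operator. Given a convex differentiable function $f$ and a bounded sequence $\{\lambda_k\}$ of positive numbers, the Proximal Point method looks for a zero of $T$ through the iteration

$$\lambda_k[f'(x^k)-f'(x^{k+1})]\in T(x^{k+1}).\tag{1}$$

It was analyzed in [15] for Hilbert spaces with $f=\frac12\|\cdot\|^2$, and in [3] for Banach spaces. In practice (1) is solved with an error $e^k$, so that one obtains a point $\tilde x^k$ with

$$v^k:=\lambda_k[f'(x^k)-f'(\tilde x^k)]-e^k\in T(\tilde x^k).\tag{2}$$

In Hilbert spaces with $f=\frac12\|\cdot\|^2$, Solodov and Svaiter [16] showed that it suffices to require

$$\|e^k\|\le\sigma\max\{\|v^k\|,\ \lambda_k\|\tilde x^k-x^k\|\}\tag{3}$$

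with a fixed $\sigma<1$, provided that $x^{k+1}$ is the projection of $x^k$ onto the hyperplane $\{x:\langle v^k,x-\tilde x^k\rangle=0\}$.

Iusem and Gárciga Otero [6] carried this method to Banach spaces, projecting with respect to the Bregman distance $D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle$. For steps shorter than one, their test is

$$\|e^k\|\le\sigma\lambda_kD_f(\tilde x^k,x^k).\tag{4}$$

In the Hilbert case this bound is quadratic in the step, whereas (3) is linear. They suggested that the loss is a cost of the more general setting.

Other work on inexact Bregman iterations includes the extragradient version [17], the solvability results of [14], and the more recent methods of [19] and [10]. These papers give sufficient conditions for a given regularizer. We know of no earlier determination of the errors that the projection method can tolerate in a given space when the regularizer is chosen as well as possible.

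We answer this question for all tests of power type. Write $[t]=\min\{1,t\}$, take $a,b\ge0$ (with $0^0=1$), and consider

$$\|e^k\|\le\sigma(x^k)\,\lambda_k\,\big[\|v^k\|/\lambda_k\big]^a\,\big[\|\tilde x^k-x^k\|\big]^b,\tag{5}$$

where $\sigma:B\to(0,\infty)$ is any function. As in [6], convergence will mean that the iterates are bounded and that all their weak accumulation points are zeroes. Assume $\dim B\ge2$. Our main result, Theorem 3, says that some totally convex $f$ and some $\sigma$ make the method convergent under (5) **if and only if** $B$ and $B^*$ have equivalent norms with moduli of convexity of power types $q$ and $q_*$ satisfying

$$\frac a{q_*}+\frac{b+1}q\ge1.\tag{6}$$

The borderline cases are included. Thus the extra power of the step in (4) can be removed, but a loss that depends on the space remains. For example, in infinite dimensional $\mathcal L^p$ the best exponent for a test on the residual alone is $2(p-1)/p$ if $p\ge2$, and $p/(2(p-1))$ if $1<p\le2$. We also show that the best constant in (3) is comparable to the reciprocal of the Banach–Mazur distance from $B$ to a Hilbert space.

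Sufficiency of (6) comes from a sharper convergence analysis and the simultaneous renorming theorem of Fang, Hu, Bao and Liu [5]. Necessity is the harder part. Convergence forces, on some ball, the inequality

$$\langle f'(x)-f'(y),x-y\rangle\ge c\,\|f'(x)-f'(y)\|^a\,\|x-y\|^{b+1}.\tag{7}$$

For $a=0$ this is uniform convexity, whose relation to renorming is known [2], [13]. For $(a,b)=(1,0)$ it is the $\delta$-monotonicity studied in Euclidean and Hilbert spaces in [7], [8]. A related obstruction, for twice differentiable strongly convex functions, appears in [1].

In general, (7) only compares the convexity and the smoothness of $f$ at one and the same point. Renorming theory says that $f$ must be flat somewhere and rough somewhere, but these places could be different. We overcome this by averaging translates of the conjugate function along two martingales, each nearly extremal at many scales at once. The connection between martingales and renormings on which this rests is due to Pisier [13].

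Section 2 deals with regularizers and norms. Section 3 presents the algorithm, proves its convergence and identifies the errors that stall it. The averaging argument is in Section 4, and the characterization is in Section 5.

## 2 On regularizing functions and equivalent norms

All spaces are real and have dimension at least two. The space $B$ is reflexive, while $X$ is an arbitrary Banach space. Dual norms are also denoted by $\|\cdot\|$. We write $O_R$ for the open ball of radius $R$ centered at $0$, $p'=p/(p-1)$, and

$$\Delta\psi(x,u)=\psi(x+u)+\psi(x-u)-2\psi(x).$$

A *regularizer* is a continuous, convex and Gâteaux differentiable function $f:B\to\mathbb R$ which is totally convex, that is,

$$\nu_f(x,t):=\inf\{D_f(y,x):\|y-x\|=t\}>0\qquad(x\in B,\ t>0).$$

Then $D_f(\cdot,x)$ is coercive and strictly convex, so Bregman projections onto closed hyperplanes exist and are unique. Our negative results cover all regularizers. The positive ones use the following conditions from [6].

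**H1:** For each $x$, the sublevel sets of $D_f(x,\cdot)$ are bounded.

**H2:** For each $t>0$, $\nu_f(\cdot,t)$ is bounded away from zero on bounded sets.

**H3:** $f'$ is uniformly continuous on bounded sets.

**H4:** $f'$ is onto.

These conditions are unaffected by passing to an equivalent norm. They hold for half the square of a uniformly convex and uniformly smooth norm [6, Proposition 2].

Define the *margin* of $f$ by $\mu_f(x,x)=0$ and

$$\mu_f(x,y)=\frac{\langle f'(x)-f'(y),x-y\rangle}{\|x-y\|}=\frac{D_f(y,x)+D_f(x,y)}{\|x-y\|}\qquad(x\ne y).$$

It is nondecreasing as $y$ moves away from $x$ along a ray. Consequently,

$$\frac{\nu_f(x,t)}t\le\mu_f(x,y)\le\|f'(x)-f'(y)\|\qquad\text{if }\|x-y\|\ge t>0.\tag{8}$$

A norm is *$q$-convex* if its modulus of convexity is at least $c\varepsilon^q$ for some $c>0$. It is *$p$-smooth* if its modulus of smoothness is at most $Ct^p$. Let $Q(X)$ be the set of $q$ for which $X$ has an equivalent $q$-convex norm, and $S(X)$ the set of $p>1$ for which it has an equivalent $p$-smooth norm. Then $Q(X)\subset[2,\infty)$ and $S(X)\subset(1,2]$. We use the following known results.

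**R1** ([11], [13]). $Q(X)\neq\emptyset$ if and only if $S(X)\ne\emptyset$. Also, $p\in S(X)$ if and only if $p'\in Q(X^*)$.

**R2** ([13, Section 3]). Let $\Gamma_n$ be the supremum of $(\mathbb E\|M_n\|^2)^{1/2}$ over all $X$-valued martingales with $M_0=0$ and $\|M_i-M_{i-1}\|\le1$ almost surely. If $1<r\le2$ and $\Gamma_n=O(n^{1/r})$, then $(1,r)\subset S(X)$.

**R3** ([5]). If $q\in Q(X)$ and $p\in S(X)$, then some equivalent norm on $X$ is both $q$-convex and $p$-smooth.

**R4** ([18]). If $|\cdot|$ is a smooth $q$-convex norm and $J$ is the derivative of $\frac12|\cdot|^2$, then there is $c>0$ such that $\langle Jx-Jy,x-y\rangle\ge c\max\{|x|,|y|\}^{2-q}|x-y|^q$ for $x\ne y$.

**R5** ([9], see also [11]). $X$ is isomorphic to a Hilbert space if and only if $2\in Q(X)\cap Q(X^*)$.

The next proposition is a local form of standard facts (compare [2], [4]).

**Proposition 1.** *Let $\psi$ be convex and Lipschitz on $O_R\subset X$.*

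*i) If $q\ge1$, $c>0$ and $\Delta\psi(x,u)\ge c\|u\|^q$ whenever $x\pm u\in O_R$, then $q\in Q(X)$.*

*ii) If $p>1$, $\Delta\psi(x,u)\le C\|u\|^p$ whenever $x\pm u\in O_R$, and $\inf_{\|u\|=t}\Delta\psi(0,u)>0$ for some $t<R$, then $p\in S(X)$.*

*Proof.* The function $g(x)=\Delta\psi(0,x)$ is even, convex and Lipschitz, say with constant $L$. It vanishes at $0$ and satisfies the assumed inequality with the constant doubled. In both cases there are $t<R$ and $\ell>0$ with $g>\ell$ on the sphere of radius $t$. Hence $\{g\le\ell\}\subset O_t$ is the unit ball of an equivalent norm $|\cdot|$, and $g=\ell$ on its unit sphere.

For (i), let $|x+u|=|x-u|=1$ with $x\ne0$. Then

$$c\|u\|^q\le\ell-g(x)=g(x/|x|)-g(x)\le Lt(1-|x|).$$

The case $x=0$ is trivial, so $|\cdot|$ is $q$-convex.

For (ii), let $|x|=1$ and $\xi\in\partial g(x)$, so that $\langle\xi,x\rangle\ge\ell$. Write a small vector $w$ as $sx+z$ with $\langle\xi,z\rangle=0$. Then $|s|+\|z\|=O(\|w\|)$, uniformly in $x$. With $z'=z/(1+s)$ we have $g(x+z')\le\ell+\Delta g(x,z')$. By convexity, $|y|\le\max\{1,g(y)/\ell\}$ on $O_R$. Therefore

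$$|x+w|=(1+s)|x+z'|\le1+s+O(\|w\|^p).$$

Adding the same estimate for $-w$ shows that $|\cdot|$ is $p$-smooth. □

**Proposition 2.** *Let $q\in Q(B)$ and $q_*\in Q(B^*)$. There are an equivalent norm $|\cdot|$ and $c_0\in(0,1]$ such that $f=\frac12|\cdot|^2$ satisfies H1–H4 and, for all $a,b\ge0$ satisfying (6) and all $x\ne y$,*

$$\mu_f(x,y)\ge c(x)\,\big[\|f'(x)-f'(y)\|\big]^a\,\big[\|x-y\|\big]^b,\qquad c(x)=c_0(1+\|x\|)^{2-\max\{q,q_*\}}.\tag{9}$$

*Proof.* By R1 and R3 we can take $|\cdot|$ to be $q$-convex and $q_*'$-smooth, so that its dual norm is $q_*$-convex. Then H1–H4 hold.

Put $d=\|x-y\|$ and $\xi=f'(x)-f'(y)$, and suppose first that $d\le1$. The inverse of $f'$ is the duality mapping of the dual norm, and $f'$ preserves the new norms. Applying R4 in $B$ and in $B^*$ gives, for a suitable $c_0$,

$$\langle\xi,x-y\rangle\ge c(x)\,t,\qquad t:=\max\{d^q,[\|\xi\|]^{q_*}\}\le1.$$

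By (6), $[\|\xi\|]^ad^{b+1}\le t^{a/q_*+(b+1)/q}\le t$, which proves (9) for $d\le1$. For $d=1$ we have obtained $\mu_f(x,y)\ge c(x)$. This persists for $d>1$ by monotonicity along rays. □

## 3 The inexact Proximal Point method with Bregman projections

Fix a regularizer $f$, a bounded sequence $\{\lambda_k\}\subset(0,\infty)$ and an error test. The following is Algorithm I of [6], with the test left open.

**Algorithm**

1. Choose $x^0\in B$.

2. Given $x^k$, find $\tilde x^k$, $e^k$ and $v^k$ that satisfy (2) and pass the error test.

3. If $v^k=0$ or $\tilde x^k=x^k$, stop. Otherwise set
$$x^{k+1}=\operatorname{argmin}\{D_f(x,x^k):\langle v^k,x-\tilde x^k\rangle=0\}.$$

Under H4 the exact subproblem is solvable [6, Proposition 6], so step 2 can always be performed.

We call a test *safe for $f$* if, for every maximal monotone $T$ with zeroes and every bounded positive $\{\lambda_k\}$, each infinite sequence generated by the algorithm is bounded and has only zeroes of $T$ as weak accumulation points.

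### 3.1 Convergence analysis

For $\theta\in[0,1)$, consider the test that requires $e^k=0$ if $\tilde x^k=x^k$, and otherwise

$$\|e^k\|\le\lambda_k\,\frac{D_f(\tilde x^k,x^k)+\theta D_f(x^k,\tilde x^k)}{\|\tilde x^k-x^k\|}.\tag{10}$$

It accepts every error accepted in [6], by Lemma 2 of that paper. It also accepts every error with $\|e^k\|\le\theta\lambda_k\mu_f(x^k,\tilde x^k)$.

**Theorem 1.** *If the regularizer $f$ satisfies H1–H4 and $\theta\in[0,1)$, then test (10) is safe for $f$. If the algorithm stops at step $k$, then $0\in T(\tilde x^k)$.*

*Proof.* If $\tilde x^k=x^k$, then $e^k=0$ and so $v^k=0$. This gives the last statement.

Suppose that the sequence is infinite, and put $\xi^k=f'(x^k)-f'(\tilde x^k)$. From (10) and (8),

$$\langle v^k,x^k-\tilde x^k\rangle\ge(1-\theta)\lambda_kD_f(x^k,\tilde x^k)>0,\qquad\|v^k\|\le2\lambda_k\|\xi^k\|.\tag{11}$$

Every zero $z$ of $T$ satisfies $\langle v^k,z-\tilde x^k\rangle\le0$. The basic inequality for Bregman projections [6, Lemma 1] therefore gives

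$$D_f(z,x^{k+1})+D_f(x^{k+1},x^k)\le D_f(z,x^k).$$

By H1, $\{x^k\}$ is bounded. Moreover $D_f(x^{k+1},x^k)\to0$, so $\|x^{k+1}-x^k\|\to0$ by H2. Since $\langle v^k,x^k-\tilde x^k\rangle=\langle v^k,x^k-x^{k+1}\rangle$, (11) yields

$$\frac{D_f(x^k,\tilde x^k)}{\|\xi^k\|}\le\frac2{1-\theta}\|x^{k+1}-x^k\|\to0.\tag{12}$$

Let $\varepsilon>0$. By H3 there is $t>0$ such that $D_f(x^k+w,x^k)\le\varepsilon t/2$ for all $k$ and all $w$ with $\|w\|=t$. The inequality $D_f(x^k+w,\tilde x^k)\ge0$ can be written as

$$D_f(x^k,\tilde x^k)\ge-\langle\xi^k,w\rangle-D_f(x^k+w,x^k).$$

Hence $D_f(x^k,\tilde x^k)\ge t\|\xi^k\|-\varepsilon t/2$. If $\|\xi^k\|\ge\varepsilon$, the quotient in (12) is thus at least $t/2$, which can happen only finitely often. So $\xi^k\to0$.

Now (11) gives $v^k\to0$, while (8) and H2 give $\tilde x^k-x^k\to0$. If $\bar x$ is a weak accumulation point of $\{x^k\}$, passing to the limit in the monotonicity inequality gives $\langle y^*,y-\bar x\rangle\ge0$ whenever $y^*\in T(y)$. By maximality, $0\in T(\bar x)$. □

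The augmented Lagrangian method called Algorithm III in [6] is the above algorithm applied to a saddle-point operator [6, Proposition 12]. Test (10) may therefore be used there too.

### 3.2 Errors that stall the algorithm

We call $x\in B$ a *trap*, for a given regularizer and test, if there are $y\ne x$ and $v\ne0$ such that $\langle v,x-y\rangle=0$ and the test accepts

$$x^k=x,\qquad\tilde x^k=y,\qquad\lambda_k=1,\qquad v^k=v,\qquad e^k=f'(x)-f'(y)-v.$$

**Proposition 3.** *If $x$ is a trap, there is a continuous convex quadratic function $g$ such that $T=g'$ has zeroes, $T(x)\ne0$, and the algorithm can generate the constant sequence $x^k=x$ with $\lambda_k=1$. In particular, the test is not safe.*

*Proof.* Take $g(z)=\frac12(1+\langle v,z-y\rangle)^2$. It vanishes on a hyperplane, and $g'(y)=g'(x)=v$. The hyperplane of step 3 contains $x$, so the next iterate is $x$ again. □

No other correction step that depends only on $(x,y,v)$ and never increases the Bregman distance to the zeroes can escape a trap. Indeed, let $z$ satisfy $s:=\langle v,y-z\rangle>0$. Then $z$ minimizes $(s+\langle v,\cdot-y\rangle)^2/(2s)$, whose derivative at $y$ is $v$. The corrected point $x^+$ must therefore satisfy $D_f(z,x^+)\le D_f(z,x)$ for all such $z$. Letting $z\to x$ gives $x^+=x$.

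**Lemma 1.** *Let $f$ be a regularizer, $y\neq x$ and $\xi=f'(x)-f'(y)$.*

*i) If $x$ is not a trap for (5), then $\mu_f(x,y)\ge2^{-a-2}\sigma(x)[\|\xi\|]^a[\|x-y\|]^b$.*

*ii) If $x$ is not a trap for (3), where $0<\sigma<1$, then $\mu_f(x,y)\ge\sigma\|\xi\|/2$.*

*Proof.* Put $\mu=\mu_f(x,y)$ and $d=\|x-y\|$. Note that $\xi\ne0$ by strict convexity. Take $\zeta\in B^*$ with $\|\zeta\|=1$ and $\langle\zeta,x-y\rangle=d$, and set $v=\xi-\mu\zeta$. Then $\langle v,x-y\rangle=0$ and $\|\xi-v\|=\mu$.

If $\mu\le\|\xi\|/2$, then $\|v\|\ge\|\xi\|/2>0$. The test must reject this $v$, which gives both estimates.

If $\mu>\|\xi\|/2$, then (ii) is clear. For (i), take instead any $v$ with $\langle v,x-y\rangle=0$ and $\|v\|=\|\xi\|$, which is possible because $\dim B\ge2$. Its rejection gives

$$4\mu>2\|\xi\|\ge\|\xi-v\|>\sigma(x)[\|\xi\|]^a[d]^b.\qquad\square$$

## 4 Convex functions with a mixed monotonicity property

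In this section $\alpha>0$, $\beta\ge1$ and $c>0$ are fixed, and we study the inequality

$$\langle\varphi'(x)-\varphi'(y),x-y\rangle\ge c\,\|x-y\|^\alpha\,\|\varphi'(x)-\varphi'(y)\|^\beta.\tag{13}$$

We make the following assumption throughout the section.

**(A)** The function $\varphi:O_7\subset X\to[0,\infty)$ is convex, 1-Lipschitz and Gâteaux differentiable, and satisfies (13) on $O_7$. Moreover, $\varphi(0)=0$ and $\eta:=\inf_{\|x\|=1}\varphi(x)>0$.

Note that $\eta\le1$, and that $\varphi(x)\ge\eta$ whenever $\|x\|\ge1$. Given a finite $q\ge2$ with $q>\alpha$, we define $p\in(1,\infty)$ by

$$\frac\alpha q+\frac\beta{p'}=1,\qquad\text{equivalently}\qquad\frac\beta p=\beta-1+\frac\alpha q.\tag{14}$$

**Lemma 2.** *We have $\alpha+\beta\ge2$, and consequently $p\le q$.*

*Proof.* Let $\psi(t)=\varphi(tu)$ with $\|u\|=1$. By (A), $\psi'$ is not constant. By repeated bisection there are $\kappa>0$ and arbitrarily short intervals $[s,t]$ with $\psi'(t)-\psi'(s)\ge\kappa(t-s)$. On them, (13) gives $c\kappa^{\beta-1}\le(t-s)^{2-\alpha-\beta}$. Hence $\alpha+\beta\ge2$. Finally, $\beta q/p=(\beta-1)q+\alpha\ge2\beta-2+\alpha\ge\beta$. □

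The next lemma says that flatness in one direction implies flatness, at a smaller scale, in every direction. It involves two positive numbers $A,A'$ such that

$$2A'\le A,\qquad3(A')^\beta<c\,(A/2)^\alpha.\tag{15}$$

Either number can be prescribed arbitrarily and the other then chosen to fit.

**Lemma 3.** *Let $\psi$ be convex and Gâteaux differentiable, and satisfy (13), on an open ball containing $x$, $x+2u$ and $x+u+w$. If $0<h\le1$, $\|u\|\ge Ah^{1/q}$ and $\|w\|\le A'h^{1/p}$, then*

$$D_\psi(x+u+w,x)\le2D_\psi(x+2u,x)+h.$$

*Proof.* Put $g(z)=D_\psi(x+z,x)$, $y=u+w$ and $\gamma=\langle g'(y),w\rangle$. By convexity, $g(y)\le g(u)+\gamma\le g(2u)+\gamma$. It suffices to show that $\gamma\le\max\{g(2u),h\}$.

Suppose not. Since $g(2u)\ge g(y)+\langle g'(y),u-w\rangle$ and $g\ge0$, we get

$$\langle g'(y),y\rangle\le g(2u)+2\gamma\le3\gamma.$$

As $p\le q$, we have $\|w\|\le\|u\|/2$, and so $\|y\|\ge\|u\|/2$. Also $\|g'(y)\|\ge\gamma/\|w\|$. Now (13), together with $\beta\ge1$ and $\gamma>h$, gives

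$$3\|w\|^\beta\ge c\,\gamma^{\beta-1}(\|u\|/2)^\alpha\ge c\,(A/2)^\alpha h^{\beta-1+\alpha/q}=c\,(A/2)^\alpha h^{\beta/p}.$$

This contradicts (15). □

### 4.1 An average that gains smoothness

A *dyadic martingale* has increments $N_i-N_{i-1}=\epsilon_id_i$, where the $\epsilon_i$ are independent symmetric signs and $d_i$ depends only on $\epsilon_1,\dots,\epsilon_{i-1}$. Thus the length of each step is known before the step is taken. We write $\mathbb E_i$ and $\mathbb P_i$ for conditioning on the information available at time $i$.

**Lemma 4.** *Let $r\ge1$, $r\notin Q(X)$ and $0<R_0\le1$. There are a dyadic martingale $N_0=0,N_1,\dots,N_{n+1}$, with $\|N_i\|\le1$ for $i\le n$ and $\|N_{n+1}\|\le4$, and adapted weights $m_0,\dots,m_{n-1}\ge0$ with $\mathbb E\sum_im_i\ge1/2$, having the following property. For every $R\in[R_0,1]$ there are stopping times $S_i\in\{i+1,\dots,n+1\}$, $0\le i<n$, such that*

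$$\mathbb P_i\big(\|N_{S_i}-N_i\|\ge R\big)\ge\frac12\quad\text{for all }i,\qquad\sum_{i:\ i<j\le S_i}m_i\le3^{r+1}R^r\quad\text{for all }j.\tag{16}$$

*Proof.* Let $K_n$ be the supremum of $\mathbb E\sum_{i=1}^n\|d_i\|^r$ over the dyadic martingales of length $n$ that start at $0$ and stay in the closed unit ball. Their steps have norm at most one, so $K_n\le n$. The sequence $\{K_n\}$ is nondecreasing.

We first show that $K_n\to\infty$, following the idea of [13]. Let $V(x)$ be the same supremum, over all lengths, for martingales that start at $x$. If $\{K_n\}$ were bounded, we would have $0\le V\le2^r\sup_nK_n$. Joining martingales that start at $x+u$ and $x-u$ gives $\Delta(-V)(x,u)\ge2\|u\|^r$. A bounded midpoint convex function on $O_1$ is convex, and Lipschitz on $O_{1/2}$. Proposition 1(i) would then give $r\in Q(X)$.

Fix $n$ with $K_n\ge R_0^{-r}$, and one of these martingales with $\mathbb E\sum\|d_i\|^r\ge K_n/2$. Set $m_i=\|d_{i+1}\|^r/K_n$ for $i<n$, and $m_n=0$. Then $m_i\le R_0^r$. Append a last step of norm $3$, so that $\|N_{n+1}-N_i\|\ge1$ for all $i\le n$.

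Given $R$, let $S_i$ be the first $j>i$ such that

$$\|N_j-N_i\|\ge R\qquad\text{or}\qquad m_i+\dots+m_{j-1}>2(3R)^r.$$

Fix $j$, and let $i$ be the smallest index with $i<j\le S_i$, if there is one. Then $m_i+\dots+m_{j-2}\le2(3R)^r$ and $m_{j-1}\le R^r$. This proves the second inequality in (16).

For the first, let $U$ be the first $j\ge i$ such that $j=n$, or $\|N_j-N_i\|\ge R$, or $\|d_{j+1}\|\ge2R$. This is a stopping time. Conditionally on time $i$, the process $N_{j\wedge U}-N_i$, $j\ge i$, is a dyadic martingale of length at most $n$, bounded by $3R$. By the definition of $K_n$ and scaling,

$$\mathbb E_i\sum_{i\le j<U}m_j\le(3R)^r.$$

Suppose that $\|N_{S_i}-N_i\|<R$. Then $S_i\le n$, and the points $N_i,\dots,N_{S_i}$ are all at distance less than $R$ from $N_i$. Hence $U\ge S_i$, and the last sum exceeds $2(3R)^r$. By Markov's inequality this event has conditional probability at most $1/2$. □

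**Proposition 4.** *Let $q$ be finite, with $2\le q\le\inf Q(X)$ and $q>\alpha$, where $\inf\emptyset=\infty$. Let $p$ be given by (14), and put $\varepsilon=\eta/100$. There is a convex, 1-Lipschitz, differentiable function $\Phi$ on $O_6$ that satisfies (13) and, for some constant $C_1$,*

$$|\Phi-\varphi|\le\varepsilon,\qquad D_\Phi(y,x)\le C_1\|y-x\|^p\quad(x,y\in O_6).\tag{17}$$

*In particular, $p\in S(X)$.*

*Proof.* Take $1\le r<q$ and $R_0\in(0,1]$, and apply Lemma 4. With $m=\mathbb E\sum_im_i\ge1/2$, define

$$F(x)=\frac1m\,\mathbb E\sum_{i<n}m_i\,\varphi(x+\varepsilon N_i),\qquad x\in O_{7-\varepsilon}.$$

This is a finite convex combination of translates of $\varphi$. It is convex and 1-Lipschitz, and $|F-\varphi|\le\varepsilon$. It satisfies (13) because $\|\cdot\|^\beta$ is convex.

Put $A=\varepsilon/2$ and choose $A'$ as in (15). Fix $x\in O_6$, $R\in[R_0,1]$ and $w$ with $\|w\|\le A'R^{q/p}$. Set

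$$x_i=x+\varepsilon N_i,\qquad u_i=\tfrac12(x_{S_i}-x_i),\qquad g_i(z)=D_\varphi(x_i+z,x_i).$$

Let $E_i$ be the event $\{\|u_i\|\ge AR\}$. By Lemma 3 with $h=R^q$ on $E_i$, and by convexity off $E_i$,

$$g_i(u_i+\mathbf 1_{E_i}w)\le2g_i(2u_i)+R^q.$$

We have $\mathbb E_iu_i=0$ and $\mathbb P_i(E_i)\ge1/2$. Since $g_i$ is convex and nondecreasing along rays from $0$, Jensen's inequality gives

$$g_i(w/2)\le g_i\big(\mathbb P_i(E_i)w\big)\le2\,\mathbb E_ig_i(2u_i)+R^q.\tag{18}$$

Let $\delta_j=\mathbb E_{j-1}\varphi(x_j)-\varphi(x_{j-1})\ge0$. Then $\mathbb E\sum_j\delta_j=\mathbb E\varphi(x_{n+1})-\varphi(x)\le4\varepsilon\le1$. By optional stopping,

$$\mathbb E_ig_i(2u_i)=\mathbb E_i\varphi(x_{S_i})-\varphi(x_i)=\mathbb E_i\sum_{i<j\le S_i}\delta_j.$$

Interchanging the sums and using (16), we obtain $\mathbb E\sum_im_ig_i(2u_i)\le3^{r+1}R^r$. Averaging (18) with the weights $m_i/m$ now yields

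$$D_F(x+w/2,x)\le CR^r,\qquad C=4\cdot3^{q+1}+1.\tag{19}$$

The constants $C$ and $A'$ do not depend on $r$ or $R_0$. Let $F_l$ be the functions obtained from sequences $r\uparrow q$ and $R_0\downarrow0$, and let $\Phi$ be their pointwise limit along a free ultrafilter. Adding (19) for $w$ and $-w$ and passing to the limit gives

$$\Delta\Phi(x,w/2)\le2CR^q\qquad\text{for }x\in O_6,\ 0<R\le1,\ \|w\|\le A'R^{q/p}.$$

Hence $\Delta\Phi(x,w)=O(\|w\|^p)$ for small $w$, uniformly in $x\in O_6$. As $p>1$, $\Phi$ is Fréchet differentiable on $O_6$, and (17) holds for nearby $x,y$. For the other pairs it follows from the Lipschitz bound.

The weak* limit of $F_l'(x)$ along the ultrafilter is a subgradient of $\Phi$ at $x$, so it equals $\Phi'(x)$. By weak* lower semicontinuity of the norm, $\Phi$ satisfies (13).

Finally, $\Delta\Phi(0,u)\ge2\eta-4\varepsilon>0$ for $\|u\|=1$. Proposition 1(ii) gives $p\in S(X)$. □

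### 4.2 An average that gains convexity

The borderline cases require a second averaging, which is made possible by the smoothness just obtained.

**Lemma 5.** *Suppose that $S(X)\ne\emptyset$ and $r>\sup S(X)$. For arbitrarily large $n$ there is a martingale $\{N_i\}_{i\ge0}$, constant from time $n$ on, such that*

$$N_0=0,\qquad\|N_i\|\le3,\qquad\|N_i-N_{i-1}\|\le8/\sqrt n,\qquad\mathbb P(\|N_n\|\ge2)\ge1/8,$$

*and, for every bounded stopping time $S$ and every $m\le n$,*

$$\mathbb E_S\|N_{S+m}-N_S\|^2\le64\,(m/n)^{2/r}.\tag{20}$$

*Proof.* A random walk on a line shows that $\Gamma_n\ge\sqrt n$. Thus $\Gamma_nn^{-1/r}$ is unbounded: directly if $r>2$, and by R2 if $r\le2$. So there are arbitrarily large $n\ge64$ with $\Gamma_m\le\Gamma_n(m/n)^{1/r}$ for all $m\le n$. For such $n$, every martingale with increments bounded by $8/\Gamma_n$ satisfies (20). To see this, condition on an event known at time $S$ and use the definition of $\Gamma_m$.

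Among these martingales choose $M$ with $M_0=0$ and $(\mathbb E\|M_n\|^2)^{1/2}\ge6$, constant from time $n$ on. Let $U$ be the first $i$ such that $\|M_i\|\ge2$ or $i=n$, and put $N_i=M_{i\wedge U}$. Then $\|N_i\|\le3$, and the increments of $N$ are bounded by $8/\Gamma_n$. Applying (20) to $M$ at time $U$, with $m=n$, gives

$$6\le3+\big(\mathbb E\|M_n-M_U\|^2\big)^{1/2}\le3+8\,\mathbb P(U<n)^{1/2}.$$

Therefore $\mathbb P(\|N_n\|\ge2)\ge9/64$. □

**Proposition 5.** *In the setting of Proposition 4, if $p=\sup S(X)$, then $q\in Q(X)$.*

*Proof.* Apply Lemma 5 along sequences $r_l\downarrow p$ and $n_l\to\infty$. We drop the index $l$ from $r$, $n$ and $N$. With $\Phi$ and $\varepsilon$ as in Proposition 4, define

$$G_l(x)=\frac1n\sum_{i<n}\mathbb E\,\Phi(x+N_i),\qquad x\in O_3.$$

Let $G$ be the pointwise limit of these convex 1-Lipschitz functions along a free ultrafilter.

Fix $\tau>0$ with $16\tau^{1/p}\le\eta/32$, and put $m=\lceil\tau n\rceil$. For large $l$, the increments of $N$ are bounded by $\tau^{1/p}$, and (20) gives

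$$\mathbb E_S\|N_{S+m}-N_S\|^2\le(16\tau^{1/p})^2.\tag{21}$$

Let $x\in O_\varepsilon$, $x_i=x+N_i$ and $t_i=\mathbb E\Phi(x_i)$. The sequence $\{t_i\}$ is nondecreasing, and constant for $i\ge n$. By (A), (17) and (21),

$$t_n\ge\eta/8-\varepsilon,\qquad t_m\le2\varepsilon+16\tau^{1/p}.$$

Hence $t_n-t_m\ge\eta/16$, and telescoping gives

$$\frac1n\sum_{i<n}(t_{i+m}-t_i)=\frac1n\sum_{i<m}(t_n-t_i)\ge\frac{\eta\tau}{16}.\tag{22}$$

Next we remove the large displacements. Given $\Lambda>0$, let $S_i$ be the first $j>i$ such that $\|N_j-N_i\|>\Lambda\tau^{1/p}$ or $j=i+m$. By Doob's maximal inequality and (21), the event $E_i=\{S_i<i+m\}$ has probability at most $256/\Lambda^2$. Since $\Phi(x_j)$ is a submartingale, optional stopping, (17), (21) and $p\le2$ give

$$\begin{aligned}\mathbb E\big(\Phi(x_{i+m})-\Phi(x_{S_i})\big)&\le\mathbb E\,\mathbf 1_{E_i}\big(\Phi(x_{S_i+m})-\Phi(x_{S_i})\big)\\&=\mathbb E\,\mathbf 1_{E_i}D_\Phi(x_{S_i+m},x_{S_i})\le\frac{256}{\Lambda^2}\,C_1\,16^p\,\tau.\end{aligned}$$

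Fix $\Lambda$, independently of $\tau$, $x$ and $l$, so that the last expression is at most $h:=\eta\tau/32$. Subtracting from (22), we obtain

$$\frac1n\sum_{i<n}\mathbb E\,D_\Phi(x_{S_i},x_i)\ge h.\tag{23}$$

Put $w_i=2(x_{S_i}-x_i)$. Then $\|w_i\|\le A'h^{1/p}$, where $A'=2(\Lambda+1)(32/\eta)^{1/p}$. Choose $A$ as in (15), and restrict $\tau$ so that $Ah^{1/q}\le1$. Let $u$ be any vector with $\|u\|=Ah^{1/q}$, and write $g_i(z)=D_\Phi(x_i+z,x_i)$. By convexity and Lemma 3,

$$\begin{aligned}D_\Phi(x_{S_i},x_i)=g_i(w_i/2)&\le\tfrac12g_i(u+w_i)+\tfrac12g_i(-u)\\&\le g_i(2u)+g_i(-2u)+\tfrac h2=\Delta\Phi(x_i,2u)+\tfrac h2.\end{aligned}$$

Together with (23), this gives $\Delta G_l(x,2u)\ge h/2$ for large $l$. The functions $G_l$ and the constant $A$ do not depend on $\tau$. Therefore

$$\Delta G(x,2u)\ge\frac{\|u\|^q}{2A^q}$$

for all $x\in O_\varepsilon$ and all $u$ in a fixed neighborhood of $0$. Proposition 1(i), applied on a small ball, gives $q\in Q(X)$. □

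We can now state the main result of this section.

**Theorem 2.** *Let $\alpha>0$ and $\beta\ge1$. If a function satisfying (A) exists on $X$, then there are $q\in Q(X)$ and $p\in S(X)$ with $\alpha/q+\beta/p'\ge1$.*

*Proof.* If $Q(X)$ were empty, Proposition 4 with any $q>\max\{2,\alpha\}$ would give $S(X)\ne\emptyset$, contradicting R1. So both sets are nonempty. Put $q_0=\inf Q(X)$ and $p_0=\sup S(X)$.

If $\alpha/q_0+\beta/p_0'>1$, take $q$ and $p$ close to $q_0$ and $p_0$.

Otherwise $\alpha<q_0$, and the number $p$ defined by (14) with $q=q_0$ satisfies $p\ge p_0$. Proposition 4 gives $p\in S(X)$, so $p=p_0$. Proposition 5 then gives $q_0\in Q(X)$, and the required inequality holds with equality. □

## 5 Characterization of the admissible error criteria

We call a pair $(a,b)$ *admissible for $B$* if there are a regularizer $f$ and a function $\sigma:B\to(0,\infty)$ such that test (5) is safe for $f$.

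**Theorem 3.** *Let $B$ be a reflexive Banach space of dimension at least two, and let $a,b\ge0$. Then $(a,b)$ is admissible for $B$ if and only if there are $q\in Q(B)$ and $q_*\in Q(B^*)$ such that*

$$\frac a{q_*}+\frac{b+1}q\ge1.$$

*More precisely:*

*i) If such $q,q_*$ exist, one can take for $f$ half the square of an equivalent norm, which satisfies H1–H4 and does not depend on $(a,b)$ once $q,q_*$ are fixed. The tolerance can be $\sigma(x)=\sigma_0(1+\|x\|)^{2-\max\{q,q_*\}}$ for some $\sigma_0>0$.*

*ii) If they do not exist, then for every regularizer $f$ there is a dense $G_\delta$ subset of $B$ whose points are traps for (5), whatever the function $\sigma$.*

*Proof.* By Proposition 3, it suffices to prove (i) and (ii).

For (i), take $f$ and $c(\cdot)\le1$ from Proposition 2, and set $\sigma(x)=2^{-a-1}c(x)$. Consider an iteration that passes (5), and write

$$\varepsilon=\|e^k\|/\lambda_k,\qquad s=\|f'(x^k)-f'(\tilde x^k)\|,\qquad d=\|\tilde x^k-x^k\|.$$

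Since $\|v^k\|/\lambda_k\le2\max\{s,\varepsilon\}$,

$$\varepsilon\le\tfrac12c(x^k)\,[\max\{s,\varepsilon\}]^a[d]^b.\tag{24}$$

We claim that $\varepsilon\le s$. Otherwise $s<\varepsilon\le1/2$ and $\varepsilon^{1-a}\le\frac12c(x^k)[d]^b$, which is impossible if $a\ge1$. If $a<1$, then $b>0$, because (6) implies $a+b\ge1$. Hence $d>0$ and $s>0$. From (8) and (9) we get $s^{1-a}\ge c(x^k)[d]^b>\varepsilon^{1-a}$, again a contradiction.

The claim shows that $e^k=0$ when $\tilde x^k=x^k$. In the other case, (24) and (9) give $\varepsilon\le\frac12\mu_f(x^k,\tilde x^k)$. Thus (10) holds with $\theta=1/2$, and Theorem 1 applies.

For (ii), fix a regularizer $f$. Let $Z_n$ be the set of all $x$ such that (7) holds with $c=1/n$ whenever $\|y-x\|<1/n$. The map $f'$ is locally bounded and norm-to-weak* continuous [12], and the dual norm is weak* lower semicontinuous. Hence each $Z_n$ is closed. By Lemma 1(i) and local boundedness of $f'$, a point that fails to be a trap for some $\sigma$ belongs to some $Z_n$.

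If all the $Z_n$ have empty interior, Baire's theorem gives the desired set. Suppose instead that one of them has an interior point. Then (7) holds for all $x,y$ in some open ball $V$, on which we may assume that $f$ is Lipschitz. We show that $q$ and $q_*$ exist.

If $a=0$, integration of (7) along segments gives $\Delta f(x,u)\ge c'\|u\|^{b+1}$ on $V$, for some $c'>0$. By Proposition 1(i), $q=b+1\in Q(B)$. By R1, $Q(B^*)$ is nonempty, and any of its elements serves as $q_*$.

Let $a>0$. Since $B$ is reflexive, $f$ is Fréchet differentiable at some point of $V$ [12]. After a translation and the subtraction of an affine function, we may assume that this point is $0$, with $f(0)=0$ and $f'(0)=0$. Take $t>0$ with $O_t\subset V$, and put $\rho=\nu_f(0,t)/t>0$. Then $f(x)\ge\rho\|x\|$ for $\|x\|\ge t$.

For $\|\xi\|<\rho$, the function $\langle\xi,\cdot\rangle-f$ therefore attains its maximum at a unique point $x(\xi)$. This point lies in $O_t$ and satisfies $f'(x(\xi))=\xi$. So the conjugate $f^*$ is $t$-Lipschitz and Gâteaux differentiable on $\{\|\xi\|<\rho\}$, with derivative $x(\xi)$. By (7), it satisfies (13) there with

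$$\alpha=a,\qquad\beta=b+1.$$

Moreover $f^*\ge0$ and $f^*(0)=0$. Fréchet differentiability of $f$ at $0$ gives

$$f^*(\xi)\ge s\|\xi\|-\sup_{\|x\|\le s}f(x)=s\|\xi\|-o(s)\qquad(s\downarrow0),$$

so $f^*$ is bounded away from zero on each sphere centered at $0$. Hence a positive multiple of $\xi\mapsto f^*(\rho\xi/7)$ satisfies (A) on $X=B^*$, with a new constant $c$.

Theorem 2 provides $q_*\in Q(B^*)$ and $p\in S(B^*)$ with $a/q_*+(b+1)/p'\ge1$. By R1 and reflexivity, $q=p'\in Q(B)$. □

In case (i) the iterates are bounded whenever $T$ has zeroes. The factors $\sigma(x^k)$ then stay bounded away from zero, as they should in a relative error criterion.

**Corollary 1.** *Let $B$ be an infinite dimensional space $\mathcal L^p(\Omega)$, $1<p<\infty$. Then $(a,b)$ is admissible if and only if*

$$\frac a{\max\{2,p'\}}+\frac{b+1}{\max\{2,p\}}\ge1.$$

*Proof.* We have $Q(\mathcal L^p)=[\max\{2,p\},\infty)$; see [11]. □

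The tests of degree one, that is, those with $a+b=1$, are the direct analogues of (3).

**Corollary 2.** *Let $B$ be as in Theorem 3. The pair $(0,1)$ is admissible if and only if $B$ has an equivalent 2-convex norm. For $0<a\le1$, the pair $(a,1-a)$ is admissible if and only if $B$ is isomorphic to a Hilbert space.*

*Proof.* Since $q,q_*\ge2$, the inequality $a/q_*+(2-a)/q\ge1$ holds exactly when $q=2$ and either $a=0$ or $q_*=2$. Apply Theorem 3, R1 and R5. □

We finish with a quantitative version for test (3), which is also informative in finite dimensions. Let $d_B\in[1,\infty]$ be the infimum of the numbers $d$ for which some Hilbert norm on $B$ satisfies $\|x\|\le|x|\le d\|x\|$. The proof uses the stability of $\delta$-monotonicity under convolution, which is familiar from the Euclidean theory (see [7], [8]).

**Theorem 4.** *Let $B$ be as in Theorem 3, and let $0<\sigma<1$.*

*i) If $\sigma<1/(d_B+1)$, then test (3) is safe for some quadratic regularizer satisfying H1–H4.*

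*ii) If $\sigma>8/d_B$, then for every regularizer the traps for (3) are dense in $B$.*

*Proof.* For (i), take a Hilbert norm as above with $\sigma<1/(d+1)$, and let $f=\frac12|\cdot|^2$. Writing $\xi=f'(x)-f'(y)$, we have

$$\mu_f(x,y)\ge|x-y|\ge\max\{\|x-y\|,\ \|\xi\|/d\}.$$

If $\|e^k\|\le\sigma\|v^k\|$, then (2) gives $\|e^k\|\le\frac\sigma{1-\sigma}\lambda_k\|f'(x^k)-f'(\tilde x^k)\|$. Thus either alternative in (3) implies $\|e^k\|\le\theta\lambda_k\mu_f(x^k,\tilde x^k)$ with $\theta=\sigma d/(1-\sigma)<1$. Theorem 1 applies.

For (ii), suppose that some open ball, with center $x_0$, contains no trap. Put $\delta=\sigma/2$. By Lemma 1(ii), on this ball

$$\langle f'(x)-f'(y),x-y\rangle\ge\delta\,\|f'(x)-f'(y)\|\,\|x-y\|.$$

Let $E\ne\{0\}$ be a finite dimensional subspace. The inequality passes to the restriction of $f$ to $x_0+E$. By the triangle inequality it also passes, near $x_0$, to the convolution of this restriction with a smooth probability density of small support.

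The convolution is smooth and strictly convex, so its Hessian $H:E\to E^*$ is nonzero at some point near $x_0$. It satisfies

$$\langle Hy,y\rangle\ge\delta\|Hy\|\,\|y\|\qquad(y\in E).$$

Normalize so that $\|H\|=1$, and take a unit vector $u$ with $\|Hu\|=1$. Let $z$ be any unit vector of $E$ and let $t=\delta/4$. Choose the sign in $y=z\pm tu$ so that the cross term in $\langle Hy,y\rangle$ is nonpositive. Then

$$\langle Hz,z\rangle+t^2\ge\langle Hy,y\rangle\ge\delta(t-\|Hz\|)(1-t)\ge\delta t(1-t)-\langle Hz,z\rangle.$$

It follows that $\delta^2/16\le\langle Hz,z\rangle\le1$.

Thus every finite dimensional subspace carries a Hilbert norm between $(\delta/4)\|\cdot\|$ and $\|\cdot\|$. Take the pointwise limit of these norms along an ultrafilter that refines the ordering of the subspaces by inclusion. The limit satisfies the parallelogram law and the same bounds on all of $B$. Hence $d_B\le4/\delta=8/\sigma$, contrary to the hypothesis. □

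For $B=\ell_p^n$ one has $d_B=n^{|1/2-1/p|}$. The supremum of the constants $\sigma$ for which (3) is safe with some regularizer is therefore $n^{-|1/2-1/p|}$, up to absolute factors. For $p\ne2$, no choice of regularizer makes this tolerance independent of the dimension.
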